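# THE EXACT LOCAL ORDER OF THE SUBSPACE METHOD FOR THE PSEUDOSPECTRAL ABSCISSA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kressner and Vandereycken [SIAM J. Matrix Anal. Appl., 35 (2014), pp. 292–313] proposed subspace methods for computing the pseudospectral abscissa. Assuming that the iterates converge linearly, they proved local order $\sqrt2$ and conjectured local quadratic convergence. We keep their nondegeneracy assumptions (a unique right-most point, with a simple smallest singular value and nonzero boundary curvature) and drop the assumption on the iterates. We prove that $k$ steps reduce a sufficiently small error $E_0$ to at most $(CE_0)^{e_k}$. The integers $e_k=1,2,4,7,15,30,56,\dots$ are given by an explicit recursion and grow like $\rho_*^k$, where $\rho_*\approx1.9826$. For the variant based on singular vectors, we construct for every $K$ a matrix of size $K+1$ and starting values that attain $e_1,\dots,e_K$. In this sense, the worst-case local order of this variant is exactly $\rho_*$, and the conjecture is false.

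**Key words.** pseudospectra, pseudospectral abscissa, subspace acceleration, order of convergence, eigenvalue optimization

**AMS subject classifications.** 65F15, 41A25, 93B35

## 1. Introduction.

Let $A\in\mathbb C^{n\times n}$ and $\varepsilon>0$. The *$\varepsilon$-pseudospectrum* and the *$\varepsilon$-pseudospectral abscissa* of $A$ are

$$\Lambda_\varepsilon(A)=\{z\in\mathbb C:\sigma_{\min}(A-zI)\le\varepsilon\},\qquad \alpha_\varepsilon(A)=\max\{\operatorname{Re}z: z\in\Lambda_\varepsilon(A)\},$$

where $\sigma_{\min}$ is the smallest singular value. The sign of $\alpha_\varepsilon(A)$ decides whether all matrices within distance $\varepsilon$ of $A$ are stable.

The criss-cross algorithm of Burke, Lewis, and Overton [3] computes $\alpha_\varepsilon(A)$ by solving eigenvalue problems of size $2n$. For large matrices, Guglielmi and Overton [5] developed a cheaper, linearly convergent iteration. Kressner and Vandereycken [8] accelerated it by restricting $A-zI$ to a subspace that grows by one vector per step. According to [8, Theorem 4.2], two steps square the error, provided that the right-most point is nondegenerate and the iterates already converge linearly. This gives the order $\sqrt2$. Numerical experiments led them to conjecture that the local convergence is quadratic.

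The approach has since been carried over to nonlinear and polynomial eigenvalue problems [10, 11], and it serves as an inner solver for minimizing the pseudospectral abscissa [1]. For related subspace methods that optimize an eigenvalue of a Hermitian matrix over one real parameter, Kangal, Meerbergen, Mengi, and Michiels [6] proved superlinear convergence. Kressner, Lu, and Vandereycken [7] established the order $1+\sqrt2$ in that setting. These one-parameter results do not apply here, because the iterates of [8] are not confined to a fixed curve. To our knowledge, the conjecture has remained open.

In this paper, we settle it. Since the methods terminate after finitely many steps for a fixed matrix, the meaning of an order needs to be specified. As in [8, Theorem 4.2], we compare the error $E_k$ after $k$ steps with a power of the initial error $E_0$ as $E_0\to0$. The order is the growth rate of the best exponents that are valid for all matrices satisfying the nondegeneracy assumptions of [8]. Under these assumptions, we obtain the following results.

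- For small $E_0$, the methods of [8] satisfy $E_k\le(CE_0)^{e_k}$, with $C$ independent of $k$ (Theorem 4.2). No convergence of the iterates is assumed.
- The exponents $e_k$ grow like $\rho_*^k$, where $\rho_*\approx1.9826$ (Lemma 4.1).
- For the method with singular vectors, none of the exponents can be increased (Theorem 5.1). In particular, this method does not in general converge quadratically (Corollary 5.2).

As in [8], we expand the singular vector around the right-most point. We then use all previous vectors at once, through the volume that they span. Bounding a product of errors by a volume is an idea from the analysis of greedy reduced basis methods [4, 9]. Estimating a determinant by expanding it into distinct monomials is familiar from the determinant method in number theory [2].

Section 2 recalls the methods, and Section 3 studies a single step. The upper bound is proved in Section 4, and the matching examples are constructed in Section 5.

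## 2. The subspace methods by Kressner and Vandereycken.

For a subspace $\mathcal V\subset\mathbb C^n$ with orthonormal basis $V$, let

$$\Lambda_\varepsilon(AV,V)=\{z\in\mathbb C:\sigma_{\min}(AV-zV)\le\varepsilon\}\subset\Lambda_\varepsilon(A).$$

The methods of [8] perform the following iteration.

**Algorithm 1** Subspace method

**Input:** Matrix $A$, level $\varepsilon>0$, point $\mu_0\in\mathbb C$, subspace $\mathcal V_0$ (possibly $\{0\}$).

For $k=1,2,\dots$:

1. Set $\mathcal V_k=\mathcal V_{k-1}+\operatorname{span}\{x(\mu_{k-1})\}$.
2. Compute a right-most point $\mu_k$ of $\Lambda_\varepsilon(AV_k,V_k)$.

There are two choices for $x(z)$. Let $u,v$ be unit vectors with $(A-zI)v=\sigma_{\min}(A-zI)u$. The *singular vector variant* takes $x(z)=v$. With $\mathcal V_0=\{0\}$, this is [8, Algorithm 3]. The *eigenvector variant* [8, Algorithm 2] takes an eigenvector for the right-most eigenvalue of $A-\varepsilon uv^*$. The hybrid method [8, Algorithm 4] uses singular vectors near the solution and needs no separate treatment. Since $\mathcal V_0$ is arbitrary, any iterate of a longer run may play the role of $\mu_0$.

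We use the two assumptions of [8] throughout.

**Assumption 1.** *The set $\Lambda_\varepsilon(A)$ has a unique right-most point $\mu_\alpha$, and $\sigma_{\min}(A-\mu_\alpha I)$ is simple.*

Let $v_\alpha$ be a corresponding right singular vector. By [5, Lemma 2.7], see also [8, (2.2)], the number $v_\alpha^*(A-\mu_\alpha I)v_\alpha$ is real and

$$v_\alpha^*(A-\mu_\alpha I)v_\alpha<0. \tag{2.1}$$

In particular, $\partial\Lambda_\varepsilon(A)$ is an analytic curve near $\mu_\alpha$.

**Assumption 2.** *This curve has nonzero curvature at $\mu_\alpha$.*

We write

$$E(z)=\alpha_\varepsilon(A)-\operatorname{Re}z,\qquad E_k=E(\mu_k).$$

The relation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Implied constants may depend on $A$ and $\varepsilon$, but never on the subspaces. The Euclidean distance from a vector $q$ to $\mathcal V$ is denoted by $\operatorname{dist}(q,\mathcal V)$.

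## 3. Extraction and expansion.

### 3.1. Local coordinates.

Let $\lambda(z)$ be the smallest eigenvalue of $H(z)=(A-zI)^*(A-zI)$. Near $\mu_\alpha$, it is simple and real analytic in $\operatorname{Re}z$ and $\operatorname{Im}z$. We fix a real analytic eigenvector $v(z)\neq0$, not necessarily of unit norm, and set $v_\alpha=v(\mu_\alpha)$.

By (2.1), the gradient of $\lambda$ at $\mu_\alpha$ is nonzero and points in the direction of the positive real axis. Hence

$$t=\operatorname{Im}(z-\mu_\alpha),\qquad s=\varepsilon^2-\lambda(z)$$

are analytic coordinates near $\mu_\alpha$, in which $\Lambda_\varepsilon(A)$ is given by $s\ge0$. Assumption 2 yields

$$E=\gamma t^2+\gamma's+O(|t|^3+|ts|+s^2),\qquad\gamma,\gamma'>0.$$

Consequently, for $z\in\Lambda_\varepsilon(A)$ close to $\mu_\alpha$,

$$E\asymp t^2+s,\qquad \partial_tE=(2\gamma+O(t))\,t+O(s), \tag{3.1}$$

where $\partial_t$ is taken at fixed $s$. By compactness and the uniqueness of $\mu_\alpha$, every $z\in\Lambda_\varepsilon(A)$ with small $E(z)$ is close to $\mu_\alpha$.

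For a monomial $m=t^as^b$, we set $|m|=a+b$. The coefficient of $m$ in the Taylor series of a function $f$ is denoted by $f[m]$. Thus $v[1]=v_\alpha$ and $v[t]=\partial_tv(\mu_\alpha)$.

### 3.2. Two-sided bounds for the extraction.

The estimate $E(\mu)\lesssim\delta^2$ in the next lemma is known from [8, Theorem 3.3]. We also need its converse and more precise information on the imaginary part.

**Lemma 3.1.** *Let Assumptions 1 and 2 hold, and let $\delta=\operatorname{dist}(v_\alpha,\mathcal V)$ be sufficiently small. Then $\Lambda_\varepsilon(AV,V)$ is not empty, and each of its right-most points $\mu$, with coordinates $(t,s)$, satisfies*

$$E(\mu)\asymp s\asymp\operatorname{dist}(v(\mu),\mathcal V)^2\asymp\delta^2, \tag{3.2}$$

$$|t|\lesssim\delta\,\max\{\delta,\operatorname{dist}(v[t],\mathcal V)\}. \tag{3.3}$$

*Moreover, there are a number $\kappa\asymp1$ and a linear functional $\ell$ with $\ell(v(\mu))=0$ such that*

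$$\ell(q)=s\big(1+O(s+\|q-v(\mu)\|)\big)\quad\text{for }q\in\mathcal V, \tag{3.4}$$

$$|\ell(q)|\lesssim\sqrt s\,\operatorname{dist}(q,\mathcal V)+s\|q\|\quad\text{for }q\in\mathbb C^n, \tag{3.5}$$

$$\kappa t=\operatorname{Re}\ell(\partial_tv(\mu))+O(s). \tag{3.6}$$

*Proof.* Let $q$ be the orthogonal projection of $v_\alpha$ onto $\mathcal V$. For real $\xi$,

$$\begin{aligned}\|(A-(\mu_\alpha-\xi)I)q\|^2-\varepsilon^2\|q\|^2={}&(q-v_\alpha)^*(H(\mu_\alpha)-\varepsilon^2I)(q-v_\alpha)\\&+2\xi\operatorname{Re}\big(q^*(A-\mu_\alpha I)q\big)+\xi^2\|q\|^2.\end{aligned}$$

By (2.1), this is nonpositive for $\xi=C\delta^2$ with a suitable constant $C$. Hence $\mu$ exists and $E(\mu)\lesssim\delta^2$. In particular, $\mu$ is close to $\mu_\alpha$.

Write $v=v(\mu)$ and $B=H(\mu)-\lambda(\mu)I$. This matrix is positive semidefinite, its kernel is spanned by $v$, and its other eigenvalues are $\asymp1$. Since $\mu$ is right-most, $\sigma_{\min}(AV-\mu V)=\varepsilon$. Therefore, the minimum of $y^*By$ over unit vectors $y\in\mathcal V$ equals $s$. A minimizer $y$ satisfies

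$$y^*Bq=s\,y^*q\quad\text{for all }q\in\mathcal V. \tag{3.7}$$

Decompose $y=cv+y_\perp$ with $y_\perp\perp v$. Then $s=y_\perp^*By_\perp\asymp\|y_\perp\|^2$ and $|c|\asymp1$, so that $\operatorname{dist}(v,\mathcal V)^2\lesssim s$. Conversely, the projection $q$ of $v$ onto $\mathcal V$ satisfies

$$s\|q\|^2\le q^*Bq=(q-v)^*B(q-v)\lesssim\operatorname{dist}(v,\mathcal V)^2.$$

As $\|q\|\asymp1$, we conclude that $s\asymp\operatorname{dist}(v,\mathcal V)^2$.

Define $\ell(q)=c\,y^*Bq=c\,y_\perp^*Bq$. Clearly, $\ell(v)=0$. Relation (3.4) follows from (3.7) and $c\,y^*v=1-\|y_\perp\|^2$. To obtain (3.5), apply (3.7) to the component of $q$ in $\mathcal V$ and the bound $\|By\|\lesssim\sqrt s$ to the component in $\mathcal V^\perp$.

For (3.6), we evaluate $y^*(\partial_tH)y$ at $\mu$ in two ways. Since $\lambda=\varepsilon^2-s$ does not depend on $t$, differentiating $Hv=\lambda v$ gives $(\partial_tH)v=-B\,\partial_tv$. Thus

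$$y^*(\partial_tH)y=-2\operatorname{Re}\ell(\partial_tv)+O(s).$$

On the other hand, $y^*H(z)y=|z-\zeta|^2+\text{const}$ with $\zeta=y^*Ay$. The set $\{z:y^*H(z)y\le\varepsilon^2\}$ is therefore a disc with center $\zeta$. It contains $\mu$ and is contained in $\Lambda_\varepsilon(AV,V)$, so $\mu$ is its right-most point. Hence $\mu-\zeta$ is real, and $\mu-\zeta\asymp1$ by (2.1). Using $\partial_tz=-\partial_tE+\mathrm i$, we get

$$y^*(\partial_tH)y=-2(\mu-\zeta)\,\partial_tE.$$

Comparing the two expressions and inserting (3.1) proves (3.6).

Finally, (3.5) and (3.6) give

$$|t|\lesssim\sqrt s\,\big(\operatorname{dist}(v[t],\mathcal V)+|t|+s\big)+s.$$

The term $\sqrt s\,|t|$ can be absorbed on the left, and hence

$$|t|\lesssim\sqrt s\,\big(\operatorname{dist}(v[t],\mathcal V)+\sqrt s\big)\lesssim\sqrt s.$$

It follows that $\delta\le\operatorname{dist}(v,\mathcal V)+O(|t|+s)\lesssim\sqrt s$. Together with $s\lesssim E(\mu)\lesssim\delta^2$, this proves (3.2) and (3.3). □

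### 3.3. The expansion vector.

The following lemma allows us to treat both variants at once.

**Lemma 3.2.** *Let Assumption 1 hold. In both variants, $x(z)$ can be scaled to be real analytic near $\mu_\alpha$ and to coincide with $v(z)$ for $s=0$. In particular,*

$$x(z)=v(z)+O(s),\qquad x[1]=v_\alpha,\qquad x[t]=v[t].$$

*Proof.* Only the eigenvector variant needs a proof. It uses the matrix

$$\tilde A(z)=A-\varepsilon\,\frac{(A-zI)v(z)v(z)^*}{\sqrt{\lambda(z)}\,\|v(z)\|^2},$$

which is real analytic and has the eigenpair $(z,v(z))$ when $s=0$.

An eigenvector $q$ of $\tilde A(\mu_\alpha)$ for $\mu_\alpha$ satisfies $\|(A-\mu_\alpha I)q\|\le\varepsilon\|q\|$, so it is a multiple of $v_\alpha$. The corresponding left eigenvector $(A-\mu_\alpha I)v_\alpha$ is not orthogonal to $v_\alpha$, by (2.1). Hence the eigenvalue $\mu_\alpha$ is simple. All other eigenvalues belong to $\Lambda_\varepsilon(A)$ and thus lie strictly to its left. The right-most eigenvalue of $\tilde A(z)$ therefore stays simple near $\mu_\alpha$ and equals $z$ when $s=0$. Its eigenvector, scaled such that $v_\alpha^*x(z)=v_\alpha^*v(z)$, has the claimed properties. □

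## 4. Convergence analysis.

### 4.1. The exponents.

An *assignment* of length $k$ is a tuple $\pi=(m_0,\dots,m_{k-1})$ of distinct monomials $m_j=t^{a_j}s^{b_j}$. We say that $\pi$ *avoids* $m$ if $m$ is not among its entries. Let $\mathcal A_k$ be the set of assignments of length $k$ that avoid $1$. Starting from $\tau_{-1}=\tau_0=1$, we define

$$\tau_k=1+2\min_{\pi\in\mathcal A_k}\sum_{j=0}^{k-1}\big((a_j+b_j-1)\tau_j+b_j\tau_{j-1}\big),\qquad k\ge1, \tag{4.1}$$

and set $e_k=(\tau_k+\tau_{k-1})/2$ for $k\ge0$. All summands in (4.1) are nonnegative, so the $\tau_k$ are nondecreasing odd integers. The first values are as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\tau_k$ | 1 | 1 | 3 | 5 | 9 | 21 | 39 | 73 |
| $e_k$ | 1 | 1 | 2 | 4 | 7 | 15 | 30 | 56 |

An equivalent form of (4.1) is

$$\min_{\pi\in\mathcal A_k}\sum_{j=0}^{k-1}\big((a_j+b_j)\tau_j+b_j\tau_{j-1}\big)=e_1+\dots+e_k. \tag{4.2}$$

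For $\rho>1$, let $\nu_1(\rho)\le\nu_2(\rho)\le\cdots$ list the numbers $a+b-1+b/\rho$, with multiplicity, over all pairs of nonnegative integers $(a,b)\ne(0,0)$.

**Lemma 4.1.** *The equation*

$$\Phi(\rho):=2\sum_{i=1}^\infty\nu_i(\rho)\,\rho^{-i}=1 \tag{4.3}$$

*has exactly one solution $\rho_*>1$, and $\rho_*<2$. There is an absolute constant $c_0>0$ such that $\tau_k$ and $e_k$ lie in $[c_0\rho_*^k,\,2\rho_*^k]$ for all $k\ge0$.*

*Proof.* Each $\nu_i$ is continuous and nonincreasing. Moreover, $\nu_1=0$ and $1/\rho\le\nu_i\le i-1$ for $i\ge2$. Thus $\Phi$ is continuous and strictly decreasing, and $\Phi(\rho)\to\infty$ as $\rho\to1$.

For $\rho=2$, all of $0,\frac12,1,\frac32,\dots$ occur in the list. The number $2$ occurs twice, for $(a,b)=(3,0)$ and $(0,2)$. Hence $\nu_i(2)\le(i-1)/2$, with strict inequality for $i\ge6$, and

$$\Phi(2)<\sum_{i\ge1}(i-1)2^{-i}=1.$$

This proves the first claim.

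Now let $\rho=\rho_*$ and $\chi_k=2\sum_{i>k}\nu_i\rho^{-i}$. The minimum in (4.1) is monotone and positively homogeneous in $\tau_{-1},\dots,\tau_{k-1}$. If each $\tau_j$ is replaced by $\rho^j$, the rearrangement inequality shows that twice this minimum is

$$2\sum_{i=1}^k\nu_i\rho^{k-i}=(1-\chi_k)\rho^k.$$

Since $\chi_k\ge2\rho^{-k-2}\ge\rho^{-k}/2$, induction gives $\tau_k\le1+2(1-\chi_k)\rho^k\le2\rho^k$. Starting from $\tau_j\ge\rho^{j-1}$ for $j\le1$, induction also gives

$$\tau_k\ge\rho^{k-1}\prod_{j=2}^k(1-\chi_j).$$

The product has a positive limit, because $\chi_j<1$ for $j\ge2$ and $\sum_j\chi_j<\infty$. The bounds for $e_k$ follow from $\tau_k/2\le e_k\le\tau_k$. □

Summing the series (4.3) gives $\rho_*\approx1.9826$.

### 4.2. Local convergence.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold. There are $\eta,C>0$, depending only on $A$ and $\varepsilon$, with the following property. If $\mu_0\in\Lambda_\varepsilon(A)$ and $E_0\le\eta$, then both variants of Algorithm 1, with any subspace $\mathcal V_0$, satisfy*

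$$E_k\le(CE_0)^{e_k}\le(CE_0)^{c_0\rho_*^k}\qquad\text{for all }k\ge0.$$

The proof leads to recursive inequalities for the logarithms $D_j$ and $G_j$ of two inverse distances. They involve the linear forms

$$F_\pi(D,G)=\sum_{j=0}^{k-1}(w_jD_j+a_jG_j)-\sum_{j=1}^{k-1}D_j,\qquad w_j:=a_j+2b_j.$$

If $\pi$ contains the monomial $1$, then $F_\pi$ need not be monotone in $D$, which prevents a direct induction. The next lemma restores monotonicity by passing to the variables $G_j+D_{j-1}$. We set $f_j=(\tau_j-\tau_{j-1})/2$, so that $f_0=0$.

**Lemma 4.3.** *Let $k\ge2$, $L\ge0$, $0<D_0\le\dots\le D_{k-1}$, and $0=G_0\le\dots\le G_{k-1}$. Suppose that*

$$D_j\ge Le_j\quad(0\le j<k),\qquad G_j+D_{j-1}\ge L(f_j+e_{j-1})\quad(1\le j<k). \tag{4.4}$$

*Then, with minima taken over assignments of length $k$,*

$$\min_{\pi\text{ avoids }1}F_\pi(D,G)\ge Le_k,\qquad \min_{\pi\text{ avoids }t}F_\pi(D,G)+D_{k-1}\ge L(f_k+e_{k-1}).$$

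*Proof.* Both minima are attained because $D_0>0$. In either case, choose a minimizer $\pi$ for which $\sum_jj(w_j+a_j)$ is smallest. Then there are no indices $i<j$ with $w_i\le w_j$ and $a_i\le a_j$. Indeed, exchanging such $m_i$ and $m_j$ would decrease this sum and change $F_\pi$ by

$$-(w_j-w_i)(D_j-D_i)-(a_j-a_i)(G_j-G_i)\le0.$$

Since $a_{j+1}\ge w_j$ would imply both $w_{j+1}\ge w_j$ and $a_{j+1}\ge a_j$, it follows that

$$a_{j+1}\le w_j-1,\qquad0\le j\le k-2. \tag{4.5}$$

Using $G_0=0$, we rewrite

$$\begin{aligned}F_\pi(D,G)={}&\sum_{j=1}^{k-1}a_j(G_j+D_{j-1})+(w_0-a_1)D_0\\&+\sum_{j=1}^{k-2}(w_j-1-a_{j+1})D_j+(w_{k-1}-1)D_{k-1}.\end{aligned} \tag{4.6}$$

The same identity holds with $(e,f)$ in place of $(D,G)$. By (4.5), all coefficients except possibly the last are nonnegative.

In the first case, $\pi$ avoids $1$, so the last coefficient is nonnegative too. Thus (4.4) implies $F_\pi(D,G)\ge LF_\pi(e,f)$. Because of

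$$w_je_j+a_jf_j=(a_j+b_j)\tau_j+b_j\tau_{j-1},$$

relation (4.2) shows that $F_{\pi'}(e,f)\ge e_k$ for every $\pi'\in\mathcal A_k$. This proves the first bound.

In the second case, $\pi$ contains $1$, since otherwise replacing an entry by $1$ would decrease $F_\pi$. By (4.5), this entry is $m_{k-1}$. Adding $D_{k-1}$ cancels the last term of (4.6), and hence

$$F_\pi(D,G)+D_{k-1}\ge L\big(F_\pi(e,f)+e_{k-1}\big).$$

Replacing $m_{k-1}=1$ by $t$ produces an element of $\mathcal A_k$ and increases $F_\pi(e,f)$ by $\tau_{k-1}$. Therefore $F_\pi(e,f)\ge e_k-\tau_{k-1}=f_k$. □

Below, $q_1\wedge\dots\wedge q_k$ denotes the exterior product, that is, the vector of all $k\times k$ minors of $[q_1,\dots,q_k]$. Its Euclidean norm satisfies

$$\|q\wedge q_1\wedge\dots\wedge q_k\|=\operatorname{dist}(q,\operatorname{span}\{q_1,\dots,q_k\})\,\|q_1\wedge\dots\wedge q_k\|. \tag{4.7}$$

*Proof of Theorem 4.2.* All constants in this proof are independent of $k$. Let $(t_j,s_j)$ be the coordinates of $\mu_j$, and let $x_j=x(\mu_j)$. Define

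$$\delta_j=\operatorname{dist}(v_\alpha,\mathcal V_j),\qquad g_j=\max\{\delta_j,\operatorname{dist}(v[t],\mathcal V_j)\},\qquad j\ge1,$$

as well as $\delta_0=\max\{\delta_1,\sqrt{E_0}\}$ and $g_0=\max\{g_1,1\}$. Both sequences are nonincreasing, and $g_0\asymp1$. By (3.1),

$$\delta_1\le\|x_0-v_\alpha\|\lesssim\sqrt{E_0}.$$

Hence $\delta_0\asymp\sqrt{E_0}$, and Lemma 3.1 applies in every step if $\eta$ is small. Since $\delta_k=0$ implies $E_k=0$, we only consider indices with $\delta_k>0$.

By (3.1) for $j=0$ and Lemma 3.1 for $j\ge1$, we have $|t_j|\lesssim\delta_jg_j$ and $0\le s_j\lesssim\delta_j^2$. Analyticity provides $C_0,r>0$ with $\|x[m]\|\le C_0r^{-|m|}$ for all $m$. Set

$$D_j=-\log(C_1\delta_j),\qquad G_j=-\log(g_j/g_0),$$

where the constant $C_1$ is so large that

$$|t_j|\le\tfrac r2\exp(-D_j-G_j),\qquad s_j\le\tfrac r2\exp(-2D_j). \tag{4.8}$$

The sequences $D_j$ and $G_j$ are nondecreasing, $G_0=0$, and $D_0>0$ for small $\eta$.

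We first bound the volume of the expansion vectors from below. For $j\ge1$, Lemmas 3.1 and 3.2 give

$$\operatorname{dist}(x_j,\mathcal V_j)\ge\operatorname{dist}(v(\mu_j),\mathcal V_j)-O(s_j)\gtrsim\delta_j.$$

As $x_0,\dots,x_{j-1}\in\mathcal V_j$, repeated use of (4.7) yields, for some $c>0$,

$$\|x_0\wedge\dots\wedge x_{k-1}\|\ge c^k\,\delta_1\cdots\delta_{k-1}. \tag{4.9}$$

Next, let $m\in\{1,t\}$ and insert the Taylor series of each $x_j$. Exterior products with a repeated factor vanish, so

$$x[m]\wedge x_0\wedge\dots\wedge x_{k-1}=\sum_{\pi\text{ avoids }m}\ \prod_{j=0}^{k-1}m_j(t_j,s_j)\ x[m]\wedge x[m_0]\wedge\dots\wedge x[m_{k-1}]. \tag{4.10}$$

By (4.8) and $\sum_{a,b\ge0}2^{-a-b}=4$, the norm of (4.10) is at most

$$\|x[m]\|\,(4C_0)^k\max_{\pi\text{ avoids }m}\exp\Big(-\sum_{j=0}^{k-1}(w_jD_j+a_jG_j)\Big).$$

We divide by (4.9) and use (4.7) together with $x[m]=v[m]$. This gives

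$$-\log\operatorname{dist}(v[m],\mathcal V_k)\ge\min_{\pi\text{ avoids }m}F_\pi(D,G)-O(k).$$

The minimum for $m=t$ does not exceed the one for $m=1$, because an entry $t$ of $\pi\in\mathcal A_k$ can be replaced by $1$. Hence there is a constant $C_2$ with

$$D_k\ge\min_{\pi\text{ avoids }1}F_\pi(D,G)-C_2k,\qquad G_k\ge\min_{\pi\text{ avoids }t}F_\pi(D,G)-C_2k. \tag{4.11}$$

Let $L_1=D_0$ and $L_k=L_{k-1}-2C_2k/\tau_k$ for $k\ge2$. By Lemma 4.1, $L_k\ge D_0-C_3$ for a constant $C_3$, and this is positive for small $\eta$. We claim that

$$D_k\ge L_ke_k,\qquad G_k+D_{k-1}\ge L_k(f_k+e_{k-1}),\qquad k\ge1.$$

For $k=1$, this states that $D_1\ge D_0$ and $G_1\ge0$. If the claim holds for all indices below $k$, then (4.4) holds with $L=L_{k-1}$. The claim for $k$ then follows from Lemma 4.3 and (4.11), because both $e_k$ and $f_k+e_{k-1}=(\tau_k+\tau_{k-2})/2$ are at least $\tau_k/2$.

We have shown that $C_1\delta_k\le(\exp(C_3)\,C_1\delta_0)^{e_k}$. Since $E_k\lesssim\delta_k^2$, $\delta_0^2\lesssim E_0$, and $e_k\ge1$, this proves $E_k\le(CE_0)^{e_k}$. The second inequality of the theorem follows from Lemma 4.1 once $C\eta<1$. □

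**Remark 4.4.** The case $k=2$ of Theorem 4.2 is the two-step estimate of [8], now without the hypothesis of linear convergence. The condition $\mu_0\in\Lambda_\varepsilon(A)$ is not restrictive. For any $\mu_0$ close to $\mu_\alpha$, Lemma 3.1 gives $E_1\lesssim|\mu_0-\mu_\alpha|^2$, and the theorem applies from $\mu_1$ on.

**Remark 4.5.** If only powers of $t$ were admitted, we would have $\nu_i=i-1$, and (4.3) would read $2/(\rho-1)^2=1$. Its solution $1+\sqrt2$ is the order found in [7] for one parameter. The smaller value $\rho_*$ comes from the monomials containing $s$, which appear because the iterates need not lie on $\partial\Lambda_\varepsilon(A)$.

## 5. Sharpness.

In this section, we consider the singular vector variant with $\mathcal V_0=\{0\}$, that is, [8, Algorithm 3].

**Theorem 5.1.** *For every $K\ge1$, there is an upper triangular matrix $A\in\mathbb C^{(K+1)\times(K+1)}$ that satisfies Assumptions 1 and 2 with $\varepsilon=1$ and has the following property. There are starting values $\mu_0(h)\in\Lambda_1(A)\setminus\{\mu_\alpha\}$, with $\mu_0(h)\to\mu_\alpha$ as $h\to0$, for which*

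$$E_k\asymp E_0^{e_k},\qquad k=1,\dots,K,$$

*with constants independent of $h$.*

**Corollary 5.2.** *Among matrices satisfying Assumptions 1 and 2, the following holds for the singular vector variant.*

1. *For any $c>0$ and $\rho>\rho_*$, in particular for $\rho=2$, there are a matrix and an index $k$ for which $E_k=O(E_0^{c\rho^k})$ fails as $E_0\to0$.*
2. *There is a $5\times5$ matrix with starting values tending to $\mu_\alpha$ for which $E_4\asymp E_3^{7/4}$. Hence no estimate $E_{k+1}\le CE_k^2$ for $k\ge1$ holds for all starting values near $\mu_\alpha$.*

*Proof.* For the first part, choose $k=K$ with $e_K\le2\rho_*^K<c\rho^K$. For the second, take $K=4$ and use $e_3=4$ and $e_4=7$. □

To prove Theorem 5.1, we have to exclude cancellation in (4.10). We first prescribe the sizes of the iterates so that a single term dominates. We then construct a matrix that produces iterates of these sizes.

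### 5.1. Choice of scales.

Let $N=e_1+\dots+e_K$ and $R=4N+3$. For $0<\theta<1$, set $\theta_{-1}=1$ and $\theta_j=\theta^{R^j}$ for $j\ge0$. For $0<h\le\theta_{K+1}$, define

$$T_j=\theta_jh^{\tau_j},\qquad-1\le j\le K.$$

Then $T_{-1}=h$ and $T_j\le\theta\,T_{j-1}$. Our aim is to obtain $t_j\asymp T_j$ and $s_j\asymp T_jT_{j-1}$. Accordingly, we define the *weight* and the *degree* of an assignment by

$$T^\pi=\prod_{j=0}^{k-1}T_j^{a_j+b_j}T_{j-1}^{b_j},\qquad|\pi|=\sum_{j=0}^{k-1}|m_j|.$$

**Lemma 5.3.** *For $1\le k\le K$, there is $\pi_k\in\mathcal A_k$ with $|\pi_k|\le N$, independent of $\theta$ and $h$, such that the following holds for $M_k=T^{\pi_k}$ and $M_0=1$.*

1. *We have $h^{N+1}\le\theta M_k$, and $T^\pi\le\theta M_k$ for all $\pi\in\mathcal A_k\setminus\{\pi_k\}$.*
2. *The last entry of $\pi_k$ is $t$.*
3. *The numbers*
$$\omega_k=\sqrt{T_kT_{k-1}}\;M_{k-1}/M_k \tag{5.1}$$
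*do not depend on $h$. They satisfy $\omega_1^2\le\theta$ and $\omega_{k+1}^2\le\theta\omega_k^2$ for $k<K$.*

*Proof.* Consider a product $\theta_0^{l_0}\cdots\theta_K^{l_K}h^{l}$ with integer exponents and $|l_j|<R$. If its last nonzero exponent is positive, then the product is at most $\theta$, because

$$R^j-(R-1)(1+R+\dots+R^{j-1})=1.$$

We call this property *separation*.

The exponent of $\theta_j$ in $T^\pi$ is $|m_j|+b_{j+1}$ for $0\le j<k$, where $b_k:=0$. It lies in $[0,N]$ if $|\pi|\le N$. By separation, two such weights either have identical exponents, or one is at most $\theta$ times the other. Their order does not depend on $\theta$ or $h$. Let $M_k$ be the largest weight among all $\pi\in\mathcal A_k$ with $|\pi|\le N$.

The exponent of $h$ in $T^\pi$ is at least $|\pi|$. By (4.2), its minimum over $\mathcal A_k$ is $e_1+\dots+e_k\le N$, so this is the exponent of $h$ in $M_k$. Separation gives $h^{N+1}\le\theta M_k$, and therefore $T^\pi\le\theta M_k$ whenever $|\pi|>N$. Thus $M_k$ is the maximal weight over all of $\mathcal A_k$.

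Every maximizer $\pi$ has the following exchange property: if $m'=t^{a'}s^{b'}\notin\{1,m_j\}$ satisfies $|m'|\le|m_j|$ and $b'\le b_j$, then $m'=m_i$ for some $i>j$. To see this, note that

$$Q_i=T_i^{|m_j|-|m'|}\,T_{i-1}^{b_j-b'}$$

is smaller than $1$ and strictly decreasing in $i$. If $m'$ did not occur in $\pi$, replacing $m_j$ by $m'$ would multiply the weight by $1/Q_j>1$. If $m'=m_i$ with $i<j$, exchanging the two entries would multiply it by $Q_i/Q_j>1$.

Taking $m'=t$ and $j=k-1$ shows that every maximizer ends with $t$. Now suppose that $\pi\neq\pi'$ are both maximizers, and let $j$ be the last position where they differ. Their exponents of $\theta_j$ agree, so $|m_j|=|m_j'|$, and we may assume $b_j'<b_j$. The exchange property gives $m_j'=m_i=m_i'$ for some $i>j$. This is impossible, since the entries of $\pi'$ are distinct. The first two claims follow.

The exponent of $h$ in (5.1) is $e_k-e_k=0$. Moreover, $\omega_k^2=\theta_k\prod_{0\le j<k}\theta_j^{l_j}$ with integers $|l_j|\le2N+1$. Separation, applied to $\omega_1^2$ and $\omega_{k+1}^2/\omega_k^2$, proves the third claim. □

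### 5.2. The matrices.

For $\omega\in\mathbb R^K$ and fixed $\beta_i\in\mathbb C$ with $\operatorname{Re}\beta_i<-2$, let

$$A(\omega)=\begin{bmatrix}-1&\omega_1&\cdots&\omega_K\\&\beta_1&&\\&&\ddots&\\&&&\beta_K\end{bmatrix},\qquad\varepsilon=1.$$

The set $\Lambda_1(A(0))$ is a union of unit discs with right-most point $0$. Near this point, $\lambda(z)=|1+z|^2$ is simple.

Since $\Lambda_1(A(\omega))\subset\Lambda_{1+\|\omega\|}(A(0))$, for small $\eta$ and $\omega$ all points of $\Lambda_1(A(\omega))$ with real part at least $-\eta$ lie within distance $O(\sqrt{\eta+\|\omega\|})$ of $0$. There, $\lambda$ is jointly real analytic in $(z,\omega)$. By the implicit function theorem, the boundary near $0$ is an analytic perturbation of a circular arc. Hence Assumptions 1 and 2 hold for small $\omega$, and $\mu_\alpha$ and the coordinates $(t,s)$ depend analytically on $\omega$.

Solving $H(z)v=\lambda(z)v$ with the first entry of $v$ equal to $1$ gives $v=\Omega\varphi$, where $\Omega=\operatorname{diag}(1,\omega_1,\dots,\omega_K)$ and

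$$\varphi_0=1,\qquad\varphi_i(z)=\frac{\lambda(z)}{(1+\bar z)\big(|\beta_i-z|^2-\lambda(z)\big)},\quad1\le i\le K. \tag{5.2}$$

These functions are also jointly analytic. Consequently, the neighborhoods and constants in (3.1) and Lemma 3.1, as well as a bound $\|\varphi[m]\|\le C_0r^{-|m|}$, can be chosen uniformly for small $\omega$.

By Lemma A.1 and continuity, we can fix $\beta_1,\dots,\beta_K$ such that, for all small $\omega$, all $k\le K$, and $(m_0,\dots,m_{k-1})=\pi_k$,

$$\big|\det\big(\varphi_i[m_j]\big)_{1\le i\le k,\ 0\le j<k}\big|\gtrsim1. \tag{5.3}$$

### 5.3. The iterates.

*Proof of Theorem 5.1.* Let $A=A(\omega)$ with $\omega$ from (5.1). This matrix depends on $\theta$ but not on $h$. Let $\mu_0$ be the point with coordinates $(T_0,T_0T_{-1})$. Until the last paragraph, constants may depend on $K$ but not on $\theta$ or $h$, and $o(1)$ refers to $\theta\to0$, uniformly in $h$.

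Since $\delta_k:=\operatorname{dist}(v_\alpha,\mathcal V_k)\lesssim T_0$, Lemma 3.1 applies in every step for small $\theta$. We show by induction that

$$t_j\asymp T_j,\qquad s_j\asymp T_jT_{j-1},\qquad0\le j\le K. \tag{5.4}$$

This holds for $j=0$. Suppose that it holds for all $j<k$. By (4.7), (3.2), and (5.1),

$$W:=\|v(\mu_0)\wedge\dots\wedge v(\mu_{k-1})\|\asymp\prod_{j=1}^{k-1}\sqrt{T_jT_{j-1}}=\omega_1\cdots\omega_{k-1}M_{k-1}. \tag{5.5}$$

The diagonal entries of $\Omega$ decrease. For any vectors $q_0,\dots,q_k$, we therefore have

$$|\Delta|\le\frac{\|\Omega q_0\wedge\dots\wedge\Omega q_k\|}{\omega_1\cdots\omega_k}\le\|q_0\wedge\dots\wedge q_k\|, \tag{5.6}$$

where $\Delta$ is the minor formed by the first $k+1$ rows of $[q_0,\dots,q_k]$.

We first determine $s_k$. Expand $\varphi[1]\wedge\varphi(\mu_0)\wedge\dots\wedge\varphi(\mu_{k-1})$ as in (4.10). Since $t_j,s_j\lesssim h$, the terms with $|\pi|>N$ sum to $O(h^{N+1})$. The number of remaining terms depends only on $K$. By Lemma 5.3, all terms with $\pi\neq\pi_k$ together contribute $O(\theta M_k)$. The term for $\pi_k$ has a coefficient $\asymp M_k$. Because $\varphi_0=1$, the leading minor of its exterior product is the determinant in (5.3). Thus (4.7) and (5.6) give $\delta_kW\asymp\omega_1\cdots\omega_kM_k$. By (5.5) and (5.1),

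$$\delta_k\asymp\omega_kM_k/M_{k-1}=\sqrt{T_kT_{k-1}}.$$

Lemma 3.1 now yields

$$s_k\asymp T_kT_{k-1},\qquad|t_k|\lesssim\delta_k=o(T_{k-1}). \tag{5.7}$$

To determine $t_k$, consider the remainder

$$p=v(\mu_{k-1})-v(\mu_k)-(t_{k-1}-t_k)\,\partial_tv(\mu_k)=\sum_{m\ne1,t}p_m\,v[m].$$

By the induction hypothesis and (5.7), we have $\|p\|=o(1)$ and $|p_m|\le C^{|m|}T_{k-1}^{a+b}T_{k-2}^b$ for $m=t^as^b$. Expand

$$\Omega^{-1}p\wedge\varphi(\mu_0)\wedge\dots\wedge\varphi(\mu_{k-1}).$$

Its terms are indexed by distinct monomials $m,m_0,\dots,m_{k-1}$ with $m\notin\{1,t\}$. Those of total degree larger than $N$ sum to $O(h^{N+1})$.

For any other term, form $\pi'=(m_0,\dots,m_{k-2},m)$. If one of its entries equals $1$, replace that entry by $m_{k-1}$. Then $\pi'\in\mathcal A_k$. The factor belonging to $m_{k-1}$ has either been dropped or been moved to an earlier position, where it is larger. The term is therefore $O(T^{\pi'})$. Since $\pi'$ does not end with $t$, Lemma 5.3 gives $T^{\pi'}\le\theta M_k$. By (4.7), (5.5), and (5.6), we conclude that

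$$\operatorname{dist}(p,\mathcal V_k)\lesssim\theta\,\omega_kM_k/M_{k-1}\asymp\theta\sqrt{s_k}.$$

Let $\ell$ be the functional of Lemma 3.1 for $\mathcal V_k$ and $\mu_k$. Then $\ell(p)=o(s_k)$ by (3.5), $\ell(v(\mu_{k-1}))=(1+o(1))s_k$ by (3.4), and $\ell(v(\mu_k))=0$. The definition of $p$ gives

$$(t_{k-1}-t_k)\,\ell(\partial_tv(\mu_k))=(1+o(1))s_k.$$

Together with (3.6) and (5.7), this shows

$$\kappa t_k=(1+o(1))\,s_k/t_{k-1}\asymp T_k,$$

which completes the induction.

By (3.1) and (5.4), $E_k\asymp T_kT_{k-1}=\theta_k\theta_{k-1}h^{2e_k}$ for $0\le k\le K$. We now fix a sufficiently small $\theta$, which fixes the matrix $A$. As $h\to0$, we obtain $E_0\asymp h^2$ and $E_k\asymp E_0^{e_k}$. □

## 6. Conclusions.

Under the nondegeneracy assumptions of [8], the subspace methods for the pseudospectral abscissa converge locally with order at least $\rho_*\approx1.9826$. For the singular vector variant, this order and each exponent $e_k$ are optimal in the worst case. An order so close to $2$ is hard to distinguish from quadratic convergence in double precision, which is consistent with the experiments in [8]. We have not determined whether the exponents are also optimal for the eigenvector variant.

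## Appendix A. Independence of Taylor coefficients.

For $\omega=0$, the functions (5.2) become $\varphi_i=\psi_{\beta_i}$ for $1\le i\le K$, where

$$\psi_\beta(z)=\frac{1+z}{|\beta-z|^2-|1+z|^2},$$

and the coordinates are $t=\operatorname{Im}z$ and $s=1-|1+z|^2$.

**Lemma A.1.** *Given finitely many assignments $(m_0,\dots,m_{k-1})$ of lengths $k\le K$, there are $\beta_1,\dots,\beta_K$ with $\operatorname{Re}\beta_i<-2$ such that*

$$\det\big(\psi_{\beta_i}[m_j]\big)_{1\le i\le k,\ 0\le j<k}\ne0$$

*for each of them.*

*Proof.* We first show that the functions $\beta\mapsto\psi_\beta[m]$ are linearly independent on the half-plane $\operatorname{Re}\beta<-2$. Suppose that the functional $\mathcal Lf=\sum_{|m|\le d}c_mf[m]$ vanishes on all these $\psi_\beta$. We have

$$(|\beta|^2-1)\,\psi_\beta(z)=\frac{1+z}{1-\xi_1\operatorname{Re}z-\xi_2\operatorname{Im}z},\qquad\xi_1+\mathrm i\xi_2=\frac{2(\beta+1)}{|\beta|^2-1}.$$

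At real $\beta<-2$, the Jacobian of $\beta\mapsto(\xi_1,\xi_2)$ is diagonal with entries $-2/(\beta-1)^2$ and $2/(\beta^2-1)$. Its image thus contains an open set. On this set, the polynomial

$$\sum_{i+j\le d}\binom{i+j}{i}\xi_1^i\xi_2^j\ \mathcal L\big((1+z)(\operatorname{Re}z)^i(\operatorname{Im}z)^j\big)$$

vanishes, so all its coefficients are zero. Multiplication by $1+z$ and the change of coordinates to $(t,s)$ are both invertible on Taylor polynomials of degree at most $d$. It follows that $\mathcal L=0$.

By this linear independence, none of the determinants vanishes identically as a function of $(\beta_1,\dots,\beta_K)$. They are real analytic on a connected domain, so their product does not vanish identically either. □
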